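# Infinite Hierarchies of Conjugate Priors for Regular Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical Bayes method avoids fixing a hyperparameter by giving it a prior of its own. For an exponential family this step can be repeated in a canonical way, because the conjugate priors again form an exponential family. However, each step leaves a new hyperparameter to be fixed, and the normalization factors soon cease to have closed forms.

Sato (2000) used two such steps in his hierarchical variational Bayes method. We ask whether the construction can go on forever and still define a proper prior. We consider regular minimal exponential families of any finite dimension. Each conjugate prior is taken with respect to Lebesgue measure on the natural parameter, with fixed strengths $\gamma_0,\gamma_1,\ldots>0$.

In this paper, we prove that an infinite hierarchy exists if and only if $R=\sum_n(\gamma_0\cdots\gamma_n)^{-1}$ is finite. The criterion depends on neither the family nor the dimension. When $R$ is finite, we determine all infinite hierarchies: the extreme ones are indexed by the prior mean of the expectation parameter. When $R$ is infinite, the prior mass leaves every compact set as the depth grows, uniformly in the top hyperparameter.

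## 1 Introduction

Bayesian model selection compares models by their evidence, which requires a proper prior. For exponential families the usual choice is the conjugate prior (Diaconis & Ylvisaker 1979). It has a center and a strength, the latter being a number of fictitious observations. The hierarchical Bayes method treats the center as unknown and gives it a further prior. The resulting regress of priors is an old topic (Good 1980).

Conjugate priors for the hyperparameters of conjugate priors were studied by George et al. (1993). Sato (2000, Appendix D) used a version with fixed strengths to extend the Variational Bayes (VB) method to hierarchical models. This version keeps the dimension unchanged, so it can be iterated without any further choice except the strengths. It is therefore natural to ask whether the top level can be removed to infinity.

The closest earlier work is that of Roberts & Rosenthal (2001). They let the depth of a hierarchy tend to infinity and obtained non-informative priors for location families and related cases. Series criteria for chains entering from infinity are also known for hierarchical population models (Dawson et al. 1995). A general conjugate hierarchy has neither a group structure nor explicit transition laws. Even for the Bernoulli model, every level above the beta prior involves a new integral transform of the preceding one.

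In this paper, we show that the answer is nevertheless the same for all regular minimal families, when the conjugate priors are taken with respect to Lebesgue measure and their strengths $\gamma_n$ are fixed. An infinite hierarchy exists exactly when

$$R=\frac1{\gamma_0}+\frac1{\gamma_0\gamma_1}+\frac1{\gamma_0\gamma_1\gamma_2}+\cdots<\infty. \tag{1.1}$$

In that case, each extreme hierarchy induces a prior with the same spread as one conjugate prior of strength $1/R$. Spread is measured here by the expected symmetrized Kullback–Leibler divergence between two independent draws. For a constant strength $\gamma$, the condition is $\gamma>1$ and $1/R=\gamma-1$, so the whole regress costs exactly one fictitious observation.

The difficult part is nonexistence, which we prove without any moment assumption. We follow two independent copies of the hierarchy and compare their divergence with a scalar random recursion that does not depend on the model. This recursion is critical, in that its multipliers have zero mean logarithm (compare Babillot et al. 1997). The comparison therefore requires exact constants.

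## 2 Hierarchy of Conjugate Priors

### 2.1 Exponential family model

Let the distribution of a complete event $\omega$, which may include hidden variables, be

$$P(\omega|\theta)=\exp[r(\omega)\cdot\theta+r_0(\omega)-\Psi_0(\theta)],\qquad \theta\in\mathbb R^K. \tag{2.1}$$

We assume throughout that the family is regular and minimal. That is, $\Theta_0=\{\Psi_0<\infty\}$ is nonempty and open, and the Fisher information $D^2\Psi_0$ is positive definite. The expectation parameter is $\phi=\nabla\Psi_0$. Its range is an open convex set $\mathcal M$.

We call $U:\mathbb R^K\to(-\infty,\infty]$ *admissible* if it is convex and lower semicontinuous, has a nonempty open domain, and is smooth there with positive definite Hessian. Such a function tends to infinity at the boundary of its domain. The function $\Psi_0$ is admissible. For admissible $U$, put

$$\Phi(y)=\log\int e^{y\cdot x-U(x)}dx,\qquad P(x|y)=e^{y\cdot x-U(x)-\Phi(y)}. \tag{2.2}$$

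We use the following standard facts (Rockafellar 1970; Barndorff-Nielsen 1978), where $U^*$ denotes the Legendre transform.

- The domain of $\Phi$ is the range of $\nabla U$, which is the interior of the domain of $U^*$.
- For $y$ in this set, $P(\cdot|y)$ is continuous on $\mathbb R^K$ and decays exponentially.
- The function $\Phi$ is admissible, and its derivatives are the cumulants of $P(\cdot|y)$. The range of $\nabla\Phi$ is the domain of $U$.

The density is unimodal on each coordinate line, so $(1+|x|)|\nabla_xP(x|y)|$ is integrable. Integration by parts gives

$$E[x]=\nabla\Phi(y),\qquad E[\nabla U(x)]=y,\qquad E[x\cdot\nabla U(x)]=K+y\cdot\nabla\Phi(y). \tag{2.3}$$

The middle identity is that of Diaconis & Ylvisaker (1979).

### 2.2 Finite and infinite hierarchies

Fix strengths $\gamma_n>0$. Applying (2.2) with $U=\gamma_n\Psi_n$ defines

$$\begin{aligned}
\Psi_{n+1}(\theta_{n+1})&=\log\int\exp[\theta_{n+1}\cdot\theta_n-\gamma_n\Psi_n(\theta_n)]\,d\theta_n,\\
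P_n(\theta_n|\theta_{n+1})&=\exp[\theta_{n+1}\cdot\theta_n-\gamma_n\Psi_n(\theta_n)-\Psi_{n+1}(\theta_{n+1})].
\end{aligned} \tag{2.4}$$

In the notation of Sato (2000), $\theta_0=\boldsymbol\theta$, $\theta_1=\gamma_0\boldsymbol\alpha_0$, $\gamma_1=b_0$ and $\theta_2=b_0\mathbf a_0$.

The domains $\Theta_n$ of $\Psi_n$ satisfy $\Theta_1=\gamma_0\mathcal M$ and $\Theta_{n+2}=\gamma_{n+1}\Theta_n$. The odd levels can thus be placed in one space:

$$\alpha_n=\theta_n/(\gamma_0\gamma_2\cdots\gamma_{n-1})\in\mathcal M\qquad(n\text{ odd}). \tag{2.5}$$

A *hierarchy of depth $N$* fixes $\theta_N\in\Theta_N$ and draws $\theta_{N-1},\ldots,\theta_0$ successively from (2.4). An *infinite hierarchy* is a probability distribution for $(\theta_0,\theta_1,\ldots)$ under which, for every $n$, the conditional distribution of $\theta_n$ given all higher levels is $P_n(\cdot|\theta_{n+1})$.

Two elementary properties will be needed.

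**(a)** For compact $C\subset\Theta_n$ and $\delta>0$, the set $\{y:P_n(C|y)\ge\delta\}$ is a compact subset of $\Theta_{n+1}$.

Indeed, translating $C$ by $\rho y/|y|$ for a small fixed $\rho$ shows that $P_n(C|y)\le \mathrm{const}\cdot e^{-\rho|y|}$. For bounded $y$, we also have $P_n(C|y)\le\mathrm{const}\cdot e^{-\Psi_{n+1}(y)}$, which vanishes at the boundary. Finally, $P_n(C|y)$ is continuous in $y$.

**(b)** An infinite hierarchy is determined by the distribution of $\theta_0$.

Indeed, on the open set $\Theta_n$, the density of $\theta_n$ multiplied by $e^{\gamma_n\Psi_n}$ is the Laplace transform of $e^{-\Psi_{n+1}}$ times the distribution of $\theta_{n+1}$. Each marginal therefore determines the next.

### 2.3 Divergence between two copies

Define

$$\epsilon_n=(\gamma_0\cdots\gamma_n)^{-1},\qquad \epsilon_{-1}=1,\qquad R_N=\sum_{n=0}^{N-1}\epsilon_n, \tag{2.6}$$

so that $R=\lim R_N$. For admissible $U$, let

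$$J_U(x,x')=(x-x')\cdot(\nabla U(x)-\nabla U(x'))\ge0,$$

and write $J_n$ for $J_{\Psi_n}$. Thus $J_0$ is the symmetrized Kullback–Leibler divergence of the family (2.1).

Draw $\theta_n$ and $\theta_n'$ independently, given $\theta_{n+1}$ and $\theta'_{n+1}$. Expanding the product and using (2.3), we get

$$\gamma_nE[J_n(\theta_n,\theta_n')\mid\theta_{n+1},\theta_{n+1}']=J_{n+1}(\theta_{n+1},\theta'_{n+1})+2K. \tag{2.7}$$

All terms are nonnegative, so this identity can be iterated. For two independent copies with the same top value $\theta_N$,

$$\epsilon_{n-1}E[J_n(\theta_n,\theta_n')]=2K(R_N-R_n). \tag{2.8}$$

This also settles questions of integrability. With $p=\nabla\Psi_n(\theta)$ and $p'=\nabla\Psi_n(\theta')$,

$$J_n(\theta,\theta')=[\Psi_n(\theta)-p'\cdot\theta+\Psi_n^*(p')]+[\Psi_n^*(p)-p\cdot\theta'+\Psi_n(\theta')],$$

and both brackets are nonnegative. Apply Fenchel's inequality at $p'+\rho\theta/|\theta|$ and at $\theta'+\rho p/|p|$, with $\rho$ small. For compact $C\subset\Theta_n$, this gives

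$$|\theta|+|\nabla\Psi_n(\theta)|\le c_C\,(1+J_n(\theta,\theta'))\qquad(\theta'\in C). \tag{2.9}$$

Hence $\theta$, $p$, $\theta\cdot p$, $\Psi_n(\theta)$ and $\Psi_n^*(p)$ are integrable whenever two independent draws have finite $E[J_n]$.

We may now iterate (2.3). In a hierarchy of odd depth $N$ with $\alpha_N=\alpha$,

$$E[\phi(\theta_0)]=\alpha,\qquad E[\alpha_n]=\alpha\quad(n<N\text{ odd}). \tag{2.10}$$

With $\bar\theta_n=E[\theta_n]$, equation (2.8) becomes

$$\epsilon_{n-1}E[J_n(\theta_n,\bar\theta_n)]=\epsilon_{n-1}E[(\theta_n-\bar\theta_n)\cdot\nabla\Psi_n(\theta_n)]=K(R_N-R_n). \tag{2.11}$$

## 3 Convergent Case

In this section, we construct and classify the infinite hierarchies. Write $|\nabla f|_n^2=\nabla f^T(D^2\Psi_n)^{-1}\nabla f$. For odd $N$, let $\pi_{N,\alpha}$ be the distribution of $\theta_0$ given $\alpha_N=\alpha$.

**Theorem 1.** *Consider the hierarchy (2.4) of a regular minimal family, and suppose that $R<\infty$.*

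1. *For each $\alpha\in\mathcal M$, the hierarchies of odd depth $N$ with $\alpha_N=\alpha$ converge in finite-dimensional distributions to an infinite hierarchy $\Pi_\alpha$.*

2. *Let $\pi_\alpha$ be its distribution of $\theta_0$, and let $\theta,\theta'$ be independent draws from $\pi_\alpha$. For $f\in C_c^\infty(\Theta_0)$ and $L=\sup|\nabla f|_0$,*
$$E[\phi(\theta)]=\alpha,\qquad E[J_0(\theta,\theta')]=2KR,\qquad \operatorname{Var}f(\theta)\le R\,E|\nabla f(\theta)|_0^2, \tag{3.1}$$
$$\Big|\int f\,d\pi_{N,\alpha}-\int f\,d\pi_\alpha\Big|\le L\sqrt{K(R-R_N)}. \tag{3.2}$$

3. *Under every infinite hierarchy, $\alpha_n$ converges almost surely to some $\alpha_\infty\in\mathcal M$. The hierarchy has a unique representation $\int\Pi_\alpha\,\mu(d\alpha)$, and $\mu$ is the distribution of $\alpha_\infty$.*

A single conjugate prior with center $\alpha$ and strength $1/R$ also satisfies the three relations (3.1). We therefore call $1/R$ the *effective strength*.

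### 3.1 Gradient estimate

Let $f_n(\theta_n)=E[f(\theta_0)|\theta_n]$, a bounded smooth function. Given $\theta_{n+1}$, the vector $\nabla f_{n+1}$ is the covariance of $f_n$ with $\theta_n$, and $D^2\Psi_{n+1}$ is the covariance matrix of $\theta_n$.

The inequality of Brascamp & Lieb (1976) states that $\operatorname{Var}g\le E[\nabla g^T(D^2V)^{-1}\nabla g]$ under a density $e^{-V}$ on a convex domain with $D^2V$ positive definite. Together with the Cauchy–Schwarz inequality, it gives

$$|\nabla f_{n+1}|_{n+1}^2\le\operatorname{Var}(f_n|\theta_{n+1})\le\gamma_n^{-1}E\big[|\nabla f_n|_n^2\,\big|\,\theta_{n+1}\big]. \tag{3.3}$$

Chewi & Pooladian (2023) pair covariance inequalities in a similar way for entropic transport.

By induction, $|\nabla f_n|_n^2\le\epsilon_{n-1}E[|\nabla f|_0^2\mid\theta_n]\le\epsilon_{n-1}L^2$. Summing the conditional variances in (3.3) yields

$$\operatorname{Var}(f(\theta_0)|\theta_N)\le R_N\,E\big[|\nabla f|_0^2\,\big|\,\theta_N\big]. \tag{3.4}$$

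Integration along a segment gives $|f_n(\theta)-f_n(\theta')|^2\le L^2\epsilon_{n-1}J_n(\theta,\theta')$.

For odd $n$, let $F_n(\alpha)=\int f\,d\pi_{n,\alpha}$, which is $f_n$ in the coordinate (2.5). For odd $N>n$, (2.10) and (2.11) imply

$$E\big[(F_n(\alpha_n)-F_n(\alpha))^2\,\big|\,\alpha_N=\alpha\big]\le L^2K(R_N-R_n). \tag{3.5}$$

In particular, $|F_N-F_n|\le L\sqrt{K(R_N-R_n)}$. Thus $F_n$ converges uniformly on $\mathcal M$ to a continuous function $F$.

### 3.2 Limit of the finite hierarchies

Substitute $\theta_0\cdot\phi(\theta_0)=\Psi_0(\theta_0)+\Psi_0^*(\phi(\theta_0))$ into (2.11) with $n=0$. By (2.10) and Jensen's inequality,

$$\int[\Psi_0(\theta)-\alpha\cdot\theta+\Psi_0^*(\alpha)]\,\pi_{N,\alpha}(d\theta)\le KR. \tag{3.6}$$

The integrand is nonnegative and has compact sublevel sets in $\Theta_0$. The distributions of $\theta_0$ are therefore tight.

Tightness passes upward by property (a). If $\theta_n\in C$ with probability at least $1-\delta$, then $\theta_{n+1}$ lies in the compact set $\{y:P_n(C|y)\ge1/2\}$ with probability at least $1-2\delta$.

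The kernels $P_n$ are weakly continuous, so every subsequential limit is an infinite hierarchy. Its distribution of $\theta_0$ is determined by the values $F(\alpha)$ as $f$ varies. By property (b), the limit is unique. This proves part 1 and (3.2). The variance bound follows from (3.4).

Fatou's lemma and (2.8) give $E[J_0]\le2KR$ in the limit. Applying (2.7) to two independent copies of $\Pi_\alpha$ gives $E[J_0]\ge2KR_N$ for every $N$. Hence $E[J_0]=2KR$.

Since both its distributions and its means converge, $J_0$ is uniformly integrable under $\pi_{N,\alpha}\otimes\pi_{N,\alpha}$. Use (2.9) with a compact set that has probability at least $1/2$ for all $N$. It follows that $\phi$ is uniformly integrable, so (2.10) passes to the limit. This completes part 2.

### 3.3 Classification

Take any infinite hierarchy. Let $\mathcal F_n$ be generated by the levels $n$ and above, and let $\mathcal F_\infty=\bigcap_n\mathcal F_n$. Denote the conditional distribution of $\theta_0$ given $\mathcal F_n$ by $\nu_n$.

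By the reverse martingale theorem, $\nu_n\to\nu_\infty$ weakly, almost surely. Equation (2.8) gives $\iint J_0\,d\nu_\infty d\nu_\infty\le2KR$. Hence $\int|\phi|\,d\nu_\infty<\infty$ almost surely.

On each tail event $\{\int|\phi|\,d\nu_\infty\le M\}$, the variable $\phi(\theta_0)$ is integrable. The same theorem therefore gives, along odd $n$,

$$\alpha_n=\int\phi\,d\nu_n\longrightarrow\alpha_\infty=\int\phi\,d\nu_\infty\in\mathcal M.$$

By the uniform convergence of $F_n$, we have $\int f\,d\nu_n=F_n(\alpha_n)\to F(\alpha_\infty)$. Thus $\nu_\infty=\pi_{\alpha_\infty}$.

Conditioning on $\mathcal F_\infty$ preserves the conditional distributions (2.4). By property (b), the conditioned hierarchy is $\Pi_{\alpha_\infty}$. This gives the mixture representation.

Finally, let $N\to\infty$ and then $n\to\infty$ in (3.5). Under $\Pi_\alpha$, we get $F(\alpha_\infty)=F(\alpha)$ almost surely for each $f$, so $\pi_{\alpha_\infty}=\pi_\alpha$. Comparing the means of $\phi$ shows that $\alpha_\infty=\alpha$. Any mixing measure must therefore be the distribution of $\alpha_\infty$. ∎

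## 4 Divergent Case

When $R=\infty$, equation (2.8) shows that the expected divergence grows without bound. This does not exclude a proper limit with heavy tails. In this section, we prove that no such limit exists.

**Theorem 2.** *Consider the hierarchy (2.4) of a regular minimal family, and suppose that $R=\infty$. For every compact $C\subset\Theta_0$,*

$$\lim_{N\to\infty}\ \sup_{\theta_N\in\Theta_N}P(\theta_0\in C\mid\theta_N)=0. \tag{4.1}$$

*In particular, no infinite hierarchy exists.*

### 4.1 Shape of the normalization factors

We say that an admissible $U$ has *shape at least $m$*, where $m\ge0$, if

$$\sqrt m\,|D^3U[v,v,v]|\le2\,(D^2U[v,v])^{3/2} \tag{4.2}$$

throughout its domain for all $v$. For $m>0$, this is self-concordance of $U/m$ (Nesterov & Nemirovskii 1994). Equality holds for $U(x)=-m\log x$. The inequality is preserved by sums and affine substitutions, and $\gamma U$ has shape at least $\gamma m$.

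**Lemma 1.** *If $U$ has shape at least $m$, then the function $\Phi$ in (2.2) has shape at least $m+1$.*

The case $m=0$ follows from Bubeck & Eldan (2015, Lemma 2); see also Gopi et al. (2023, Lemma 4). We need the general case as a tool, and include a proof in Appendix A.

It follows that $\Psi_n$ has shape at least $k_n$, where

$$k_0=0,\qquad k_{n+1}=\gamma_nk_n+1,\qquad\text{that is,}\quad k_n=R_n/\epsilon_{n-1}. \tag{4.3}$$

We use shape only through the following consequence. If $W$ is an even admissible function of one variable with shape at least $m>0$, then

$$s^2W''(s)\le(sW'(s)+m)^2/m\qquad(s>0). \tag{4.4}$$

To see this, note that $(W'')^{-1/2}$ is $m^{-1/2}$-Lipschitz and $W'(0)=0$. With $\rho=s\sqrt{W''(s)/m}$,

$$sW'(s)\ge s\int_0^s\big(W''(s)^{-1/2}+t/\sqrt m\big)^{-2}dt=\frac{m\rho^2}{1+\rho}\ge m(\rho-1),$$

which is (4.4).

### 4.2 Comparison with a scalar recursion

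The main step compares two adjacent levels.

**Lemma 2.** *Let $K\ge7$, let $U$ have shape at least $m>0$, and put $k=m+1$. Draw $x$ and $x'$ independently from $P(\cdot|y)$ and $P(\cdot|y')$ in (2.2). Set*

$$\tau=2+\frac{J_U(x,x')}{2m},\qquad \tau_+=2+\frac{J_\Phi(y,y')}{2k}.$$

*Let $G,G'$ be independent gamma variables with shape parameter $k$ and scale one. Then, for all $\lambda>0$,*

$$E\,\frac1{\lambda+\tau}\le E\,\frac1{\lambda+(\tau_+G+1)/G'}. \tag{4.5}$$

The restriction on $K$ will be removed in Sec. 4.5.

Take $G,G'$ independent of $x,x'$. The proof passes through a quantity that involves both levels:

$$\zeta=\tfrac12(y-y')\cdot(x-x'),\qquad \beta=\zeta\tanh\zeta+2k+1.$$

The next two subsections establish

$$E\,\frac1{\lambda+\tau}\ \le\ E\,\frac1{\lambda+\beta/G'}\ \le\ E\,\frac1{\lambda+(\tau_+G+1)/G'}. \tag{4.6}$$

### 4.3 The lower level

Write $x=c+se$ and $x'=c-se$, with $s>0$ and $|e|=1$. Condition on $c$ and on the unordered pair $\{e,-e\}$. Then $s$ has density proportional to

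$$p(s)=s^{K-1}\cosh(bs)\,e^{-W(s)},$$

where $b=(y-y')\cdot e$ and $W(s)=U(c+se)+U(c-se)$. The function $W$ is even and has shape at least $m$. In these coordinates,

$$\tau=2+sW'(s)/m,\qquad \beta=bs\tanh(bs)+2m+3.$$

Differentiation with respect to $s$ gives

$$(sp)'=(K-3+\beta-m\tau)\,p,\qquad 0\le s\tau'\le\tau^2,\qquad 0\le s\beta'\le2\beta. \tag{4.7}$$

For the second relation, (4.4) gives $s\tau'\le(\tau-2)+(\tau-1)^2\le\tau^2$. The third uses $z^2/\cosh^2z\le z\tanh z$.

We now interpolate between $\tau$ and $\beta/G'$. Let $w$ be an independent Brownian motion, and consider

$$dT_t=(\beta-mT_t)\,dt+\sqrt2\,T_t\,dw_t,\qquad T_0=\tau.$$

The solution is $T_t=A_t\tau+D_t\beta$, where

$$A_t=e^{\sqrt2w_t-kt},\qquad D_t=A_t\int_0^tA_r^{-1}dr.$$

By time reversal, $D_t$ has the distribution of $\int_0^tA_r\,dr$. The identity of Dufresne (1990) states that $\int_0^\infty A_r\,dr$ has the distribution of $1/G'$. Since $A_t\to0$, the variable $T_t$ converges in distribution to $\beta/G'$.

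The function $v(t,\tau,\beta)=E_w[(\lambda+A_t\tau+D_t\beta)^{-1}]$ satisfies the backward equation

$$v_t=\tau^2v_{\tau\tau}+(\beta-m\tau)v_\tau. \tag{4.8}$$

Differentiating its definition shows that

$$0\le-\tau v_\tau\le1/\lambda,\qquad 0\le\tau^2v_{\tau\tau}\le2/\lambda,\qquad 0\le\beta v_{\tau\beta}\le-2v_\tau. \tag{4.9}$$

The product $sp(s)$ vanishes at both ends of its interval, $v_\tau$ is bounded, and $\beta$ is integrable. We can therefore integrate the derivative of $sp\,v_\tau$ over $s$. By (4.7), the result is

$$E_s\big[(K-3+\beta-m\tau)v_\tau+s\tau'v_{\tau\tau}+s\beta'v_{\tau\beta}\big]=0.$$

Combining this with (4.7)–(4.9), we obtain

$$\frac d{dt}E_s[v]=E_s\big[(\tau^2-s\tau')v_{\tau\tau}-(K-3)v_\tau-s\beta'v_{\tau\beta}\big]\ge(K-7)\,E_s|v_\tau|\ge0.$$

Comparing $t=0$ with $t\to\infty$ and removing the conditioning proves the first inequality in (4.6).

### 4.4 The upper level

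Put $\bar y=(y+y')/2$, $d=(y-y')/2$ and

$$W_+(s)=\Phi(\bar y+sd)+\Phi(\bar y-sd).$$

For $0\le t\le1/2$,

$$E[e^{-t\zeta}]=\exp[W_+(1-t)-W_+(1)].$$

Let $q=W_+'+2k$, so that $q(1)=k\tau_+$. Lemma 1 and (4.4) give $q'\le q^2/k$ on $[1/2,1]$. This also holds trivially if $d=0$. Hence $q(1-t)\ge k\tau_+/(1+t\tau_+)$, and integration yields

$$E[e^{-t(\zeta+2k)}]\le(1+t\tau_+)^{-k}\qquad(0\le t\le1/2). \tag{4.10}$$

Interchanging $x$ and $x'$ reverses the sign of $\zeta$ and multiplies their joint density by $e^{-2\zeta}$. Therefore $E[\zeta\mid|\zeta|]=\zeta\tanh\zeta$. By Jensen's inequality,

$$E[e^{-t(\beta-1)}]\le(1+t\tau_+)^{-k}=E[e^{-t\tau_+G}] \tag{4.11}$$

for $0\le t\le1/2$.

For $t>1/2$, the bound $\beta-1\ge2k$ gives

$$E[e^{-t(\beta-1)}]\le\big[e^{2t-1}(1+\tau_+/2)\big]^{-k}\le(1+t\tau_+)^{-k},$$

because $e^{2t-1}\ge2t$. Thus (4.11) holds for all $t\ge0$.

For each value of $G'$, the function $z\mapsto(\lambda+(z+1)/G')^{-1}$ is a positive mixture of the functions $e^{-tz}$. The second inequality in (4.6) follows, and Lemma 2 is proved. ∎

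### 4.5 Escape of the prior mass

Seven independent copies of a regular minimal family form a regular minimal family of dimension $7K$. Its hierarchy consists of seven independent copies of the original one, with the same strengths. Applying (4.1) to $C^7$ in this product gives (4.1) for $C$. We may therefore assume that $K\ge7$.

Take two independent hierarchies of depth $N$ with the same top value, and put

$$\tau_n=2+J_n(\theta_n,\theta_n')/(2k_n)\qquad(1\le n\le N).$$

Lemma 2, with $U=\gamma_n\Psi_n$ and $m=\gamma_nk_n$, compares $\tau_n$ with $(\tau_{n+1}G_{n+1}+1)/G'_{n+1}$. Here all $G_n,G_n'$ are independent gamma variables with shape parameter $k_n$.

Substituting a positive affine function of $\tau$ into $1/(\lambda+\tau)$ gives a positive multiple of a function of the same form. We can therefore iterate (4.5), obtaining

$$E\,\frac1{1+\tau_1}\le E\,\frac1{1+Z_N},\qquad Z_N=\sum_{n=2}^N\frac1{G_n'}\prod_{i=2}^{n-1}\frac{G_i}{G_i'}. \tag{4.12}$$

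The right side depends only on the strengths.

We next show that $Z_N\to\infty$ almost surely. Since $R=\infty$, the Abel–Dini theorem gives

$$\Lambda_N=\sum_{n=2}^N\frac1{k_n}=\sum_{n=2}^N\frac{\epsilon_{n-1}}{R_n}\longrightarrow\infty.$$

Let $I_n$ be the indicator that $\prod_{i=2}^{n-1}G_i/G_i'\ge1$ and $G_n'\le2k_n$. Symmetry, independence and Markov's inequality give $E[I_n]\ge1/4$. The symmetry comes from the exact constant in Lemma 1, which makes $G_i$ and $G_i'$ identically distributed.

The weighted average $\Lambda_N^{-1}\sum_nI_n/k_n$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. Hence $P(Z_N\ge\Lambda_N/16)\ge1/8$, and the increasing sequence $Z_N$ diverges with positive probability. Divergence is a tail event, so it has probability one.

For compact $C_1\subset\Theta_1$, the variable $\tau_1$ is bounded on $C_1\times C_1$. By (4.12),

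$$\sup_{\theta_N}P(\theta_1\in C_1|\theta_N)^2\le\mathrm{const}\cdot E\,\frac1{1+Z_N}\longrightarrow0.$$

Choose $C_1=\{y:P_0(C|y)\ge\delta\}$, which is compact by property (a). Then

$$P(\theta_0\in C|\theta_N)\le\delta+P(\theta_1\in C_1|\theta_N).$$

Since $\delta$ is arbitrary, (4.1) follows. An infinite hierarchy would give probability zero to every compact subset of $\Theta_0$, which is impossible. ∎

## 5 Examples

For the Gaussian location model, $\Psi_0(\theta)=|\theta|^2/2$. Given the top level, $\theta_0$ is Gaussian with covariance $R_NI$. Both theorems can be seen directly in this case.

For a gamma model, $\Psi_0(\theta)=-a\log(-\theta)$ with $a>0$. Every level has the form $\Psi_n=-a_n\log|\theta|+\mathrm{const}$ on a half-line, where $a_n=(a+R_n)/\epsilon_{n-1}$. The products $|\theta_n\theta_{n+1}|$ are independent gamma variables with shape parameters $a_{n+1}$.

If all strengths in this gamma hierarchy equal one, then $\log|\theta_0|$ has a log-concave density with variance asymptotic to $\log N$. For a fixed nondegenerate compact interval, the supremum in (4.1) is therefore of order $(\log N)^{-1/2}$, although $E[J_0]=2N$. The escape can thus be far slower than the growth of the mean divergence suggests.

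For the Bernoulli model, $\Psi_1(y)=\log B(y,\gamma_0-y)$, where $B$ is the beta function. Suppose that $\gamma_n=b$ for all $n\ge1$.

- If $b>1$, there is exactly one extreme infinite hierarchy for each prior mean in $(0,1)$. Its effective strength is $\gamma_0(1-1/b)$.
- If $b\le1$, the prior for the success probability concentrates near $\{0,1\}$ as the depth grows. For data containing both outcomes, the evidence tends to zero, even after optimizing the top hyperparameter. The VB free energy, which is a lower bound for the log evidence, then tends to $-\infty$.

## 6 Conclusion

In this paper, we determined when the conjugate hierarchy (2.4) of a regular minimal exponential family can be continued to infinite depth. It can be continued exactly when the series (1.1) converges. In that case, the extreme hierarchies are indexed by one expectation parameter and have effective strength $1/R$. Infinite depth therefore does not remove the choice of a top hyperparameter: either that choice survives as $\alpha_\infty$, or no proper prior remains.

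We treated fixed strengths and one variable at each level. Hierarchies with random strengths are not covered. It also remains open whether, in the divergent case, the escaping priors can always be renormalized to converge to an improper prior, in the spirit of Roberts & Rosenthal (2001).

## Appendix A

We prove Lemma 1. For a distribution on $\mathbb R^K$, let $S$ be the largest skewness of a nonzero linear function. The derivatives of $\Phi$ are cumulants, and adding a linear function to $U$ does not affect (4.2). It therefore suffices to prove the following statement.

- If $V$ is admissible with shape at least $m$ and $e^{-V}$ is integrable, then the density proportional to $e^{-V}$ has $S\le2/\sqrt{m+1}$.

Bubeck & Eldan (2015, Lemma 2) proved that $E[X^3]\le2(E[X^2])^{3/2}$ for every centered real log-concave variable. Marginals of log-concave densities are log-concave, so $S\le2$ in every dimension. This settles $m=0$. For $m>0$, we use induction on $K$.

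**One dimension.** We use a sign-change argument of the type in Karlin & Novikoff (1963). Normalize $f=e^{-V}$, and let $(l,r)$ be the domain of $V$. Let $g=e^{-V_0}$ be the shifted gamma density with shape parameter $m+1$ and the same mean and variance as $f$. Denote its support by $(a,\infty)$.

The function $\sigma=(V'')^{-1/2}$ is $m^{-1/2}$-Lipschitz, and $V_0''=m/(x-a)^2$. Where both functions are finite, $(V-V_0)''$ has the sign of the nondecreasing function $(x-a)/\sqrt m-\sigma(x)$.

If $l\le a$, then $V-V_0$ is first concave and then convex on $(a,r)$. If $l>a$, then $\sigma(l+)=0$, because $V$ is unbounded near $l$. In that case $V-V_0$ is convex on $(l,r)$.

In both cases, with infinite values included, $V-V_0$ is successively nondecreasing, nonincreasing and nondecreasing on $(a,\infty)$. Thus $f-g$ has the weak signs $+,-,+,-$ on four consecutive intervals covering $\mathbb R$, some of which may be empty.

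Let $x_1\le x_2\le x_3$ in $[a,\infty]$ be the dividing points, and put $Q(x)=\prod_{x_i<\infty}(x_i-x)$. Then $Q(f-g)\ge0$, and the moments of $f$ and $g$ agree up to order two.

If $\deg Q\le2$, it follows that $f=g$ almost everywhere. Otherwise, $\int x^3f\le\int x^3g$. The skewness of $g$ is $2/\sqrt{m+1}$. Applying the same argument to $f(-x)$ completes this case.

**Higher dimensions.** We use a maximum principle whose Gaussian perturbations are borrowed from stochastic localization (Eldan 2013).

Let $K\ge2$, and let $\varphi$ be the standard Gaussian density. For $a\in\mathbb R^K$ and symmetric $0\preceq B\preceq I$, put

$$Z(a,B)=\int e^{-V(a+Bu)}\varphi(u)\,du.$$

Where $Z>0$, let $S(a,B)$ be the largest skewness of $u$ under the normalized integrand.

The function $e^{-V}$ is continuous and vanishes at infinity. Hence $Z$ is continuous and bounded, and it tends to zero as $|a|\to\infty$, uniformly in $B$. On $\{Z>0\}$, the function $S$ is continuous and at most $2$. For each $\eta>0$, the function

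$$H=S+\eta(\log Z-\operatorname{tr}B^2)$$

therefore attains its maximum. We claim that $B$ is singular there.

Suppose that $B$ is invertible. Let $\mathcal N$ be the Gaussian distribution with mean $a$ and covariance $B^2$. Let $E$ refer to the distribution proportional to $e^{-V}\mathcal N$, which is that of $x=a+Bu$, and let $\bar x$ be its mean.

Choose $t=v\cdot(x-\bar x)$ with $E[t^2]=1$ and $E[t^3]=S$. Since $K\ge2$, there is $w\ne0$ such that $z=w\cdot(x-\bar x)$ satisfies $E[tz]=0$. Optimality of $v$ then gives $E[t^2z]=0$.

Multiply $\mathcal N$ by

$$e_\delta=\exp(\delta z-\delta^2z^2/2)=1+\delta z+O(|\delta z|^3)$$

and normalize. The result is Gaussian with covariance $B_\delta^2=(B^{-2}+\delta^2ww^T)^{-1}\preceq I$, so it is an allowed competitor.

Under the corresponding change of $E$, the first two moments of $t$ change only by $O(|\delta|^3)$. Also, $Z_\delta=Z\,E[e_\delta]/E_{\mathcal N}[e_\delta]$. Consequently,

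$$\begin{aligned}
S_\delta&\ge S+\delta E[t^3z]+O(|\delta|^3),\\
\log Z_\delta&\ge\log Z-\delta E_{\mathcal N}[z]+O(|\delta|^3),\\
\operatorname{tr}B_\delta^2&=\operatorname{tr}B^2-\delta^2|B^2w|^2+O(\delta^4).
\end{aligned}$$

For small $\delta\neq0$, these relations give

$$H_\delta+H_{-\delta}-2H\ge2\eta\delta^2|B^2w|^2+O(|\delta|^3)>0.$$

This contradicts maximality and proves the claim.

At the maximum, take a unit vector $e$ with $Be=0$. Then $u\cdot e$ is Gaussian and independent of the projection $u'$ of $u$ onto $e^\perp$. The potential $V(a+Bu')+|u'|^2/2$ is admissible in dimension $K-1$ and has shape at least $m$, so the induction hypothesis applies to $u'$.

Adding an independent Gaussian variable preserves the third cumulant and increases the variance. Hence $S(a,B)\le2/\sqrt{m+1}$ at the maximum. Comparing with $(a,B)=(0,I)$, we obtain

$$S(0,I)+\eta(\log Z(0,I)-K)\le\frac2{\sqrt{m+1}}+\eta\log\sup e^{-V}.$$

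Letting $\eta\to0$ proves the bound for $e^{-V(x)-|x|^2/2}$. Replacing $V(x)$ by $V(\rho x)$ and rescaling proves it for $e^{-V(x)-|x|^2/(2\rho^2)}$. Dominated convergence as $\rho\to\infty$ completes the proof. ∎
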